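# A Newton-type algorithm of polynomial smoothed complexity for the KKT equations of strongly convex semi-infinite programs with high-dimensional index sets

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a semi-infinite programming (SIP) problem with $n$ variables and an $m$-dimensional index set. The data are $C^3$, the objective is strongly convex, and the constraint is convex in the decision variable and has a Slater point. No concavity in the index is assumed. The right-hand side is perturbed by a random trigonometric series of size $\sigma$ with known frequencies. When the index set is a torus, we give a randomized algorithm with the following properties, which hold with probability at least $1-4\beta$: (a) it finds a number $p\le n$ of attainers and a point from which Newton's method converges quadratically to a regular solution of the KKT equations with positive multipliers, (b) the aggregated constraint violation of this solution is at most $\tau$, and (c) the number of evaluations, linear algebra operations and unconstrained strongly convex minimizations is polynomial in $n$, $m$, $1/\sigma$, $1/\tau$, $1/\beta$ and a bound on the normalized data. No regularity condition is assumed, and the lower level problem is never solved globally. The same holds on a box, except that the lower level multipliers are only guaranteed to be at least $-\tau$.

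**Keywords** Semi-infinite programming · KKT system · Aggregated constraint · Smoothed analysis · Quadratic convergence

## 1 Introduction

The subject of this paper is the semi-infinite programming (SIP) problem

$$\min\{f(x):\ g(x,v)\le 0\ \ \forall\, v\in V\}, \tag{1.1}$$

where $x\in R^n$, the index set $V$ has dimension $m$, and both $n$ and $m$ may be large. Except in Theorem 6.1, $V$ is the torus $(R/2\pi Z)^m$, that is, the box $[-\pi,\pi]^m$ with periodic data. Applications and classical methods are surveyed in [10,15].

Under a constraint qualification, a minimizer $x$ has $p\le n$ multipliers $u_i>0$ and *attainers* $v^i\in V$ such that $z=(x,u,\mathbf v)$ solves the *KKT equations*

$$P(z):=\begin{pmatrix}\nabla f(x)+\sum_{i=1}^p u_i\nabla_x g(x,v^i)\\[2pt] \big(g(x,v^i)\big)_{i=1}^p\\[2pt] \big(u_i\nabla_v g(x,v^i)\big)_{i=1}^p\end{pmatrix}=0. \tag{1.2}$$

We call a solution *regular* if the Jacobian of $P$ is nonsingular there. A solution of (1.2) need not be feasible. Following [14,24], its infeasibility is measured by the *aggregated constraint*

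$$G(x)=\int_V [g(x,v)]_+\,dv, \tag{1.3}$$

where $dv$ is the uniform probability measure.

Semismooth and smoothing Newton methods for the KKT equations were developed in [13,18,22,23]. Ling, Ni, Qi and Wu [14] combined (1.2) with (1.3) and obtained superlinear convergence under a regularity condition. They chose $p$ by trial, and their experiments failed when $p$ was too small or too large. They left open how to determine a suitable $p$ and when convergence is quadratic, and they hoped for a version that handles high-dimensional index sets.

Later methods with fast local rates either solve the lower level problem globally [6,8,19] or need a number of initial indices that grows exponentially with $m$ [5]. All of them assume nondegeneracy of the solution. Sampling and first-order methods [4,16,25] have complexity bounds, but do not provide a point from which Newton's method converges. In the worst case, even finding a highly accurate stationary point of one smooth nonconcave function is PLS-complete [11].

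We address the three questions of [14] together in the framework of smoothed analysis [20]. Let $g^0$ be a nominal constraint, let $\sigma\in(0,1]$, and put

$$g(x,v)=g^0(x,v)+\xi(v),\qquad \xi(v)=\frac{\sigma}{4m^{3/2}}\sum_{j=1}^\infty \frac{\alpha_j\cos(k_j^Tv)+\alpha_j'\sin(k_j^Tv)}{j^5}. \tag{1.4}$$

Here $k_j$ is uniform on $\{-j,\dots,j\}^m$, the numbers $\alpha_j,\alpha'_j$ are uniform on $[-1,1]$, and all are independent. The algorithm knows $\sigma$ and the frequencies $k_j$. It can evaluate $g$, but it is given neither $g^0$ nor the coefficients.

Our main result, Theorem 5.1, concerns $C^3$ problems with $f$ strongly convex, $g^0$ convex in $x$, and a Slater point. With high probability, the algorithm finds $p$ and a point in the region of quadratic convergence of a regular solution of (1.2) with $u>0$ and $G(x)\le\tau$. Its cost is polynomial in *both* dimensions, and the degree of the polynomial is an absolute constant. Accuracy $\varepsilon$ then takes $O(\log\log(1/\varepsilon))$ further linear systems. We know of no published result of this kind with polynomial dependence on $m$.

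The difficulty is that (1.2) may have exponentially many solutions, so a union bound over them gives no polynomial estimate. Nor can the solution reached by a local method be treated as typical, because it depends on the perturbation. We use two devices.

* Each attainer is charged a fixed price in the dual objective. This selects $p$, keeps the multipliers away from zero and keeps the attainers apart.
* The given problem is placed at a random time of a stationary random walk of nearby problems, along which a dual solution is tracked. Whenever the tracked solution is ill-conditioned, the next step of the walk gives a definite expected increase of the dual value. Since this value is bounded, ill-conditioning is rare.

Several ingredients are borrowed. The dual parametrization is from [12], and inserting and sliding attainers is as in [6,8]. Random perturbations are known to stabilize exact global optimizers [1,21], also when the perturbation is a random walk [7]. Stopping at a random time is familiar from [9], and smoothed bounds for approximate zeros of complex polynomial systems were proved in [3]. The argument here differs in that it applies to local, history-dependent solutions.

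The paper proceeds as follows. Section 2 gives the dual reformulation, and Sect. 3 studies the perturbation. The algorithm is stated in Sect. 4 and analysed in Sect. 5. Section 6 treats boxes and gives two examples which delimit the result. Section 7 contains some final remarks.

We write $\|\cdot\|$ for the Euclidean norm and the induced norm of a multilinear map, and $D$ for derivatives. The norm $\|\zeta\|_{C^3}$ is the largest of the suprema of the norms of the derivatives of orders $0,\dots,3$. Distances in $V$ are Euclidean modulo $2\pi$. Ties in the algorithm are broken by fixed measurable rules.

## 2 A dual reformulation

We impose the following assumptions, in which $L\ge R\ge2$ are known numbers.

**(A1)** $f$ and $g^0$ are $C^3$, $\nabla^2f\succeq I$ on $R^n$, and $g^0(\cdot,v)$ is convex for every $v$.

**(A2)** $g^0(0,v)\le-3$ for all $v\in V$, and $\|\nabla f(0)\|\le R$.

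**(A3)** For $\|x\|\le2R$ and $v\in V$, the value $|g^0|$ and the norms of the derivatives of orders $1,2,3$ of $f$ and $g^0$ are at most $L$.

Any $C^3$ convex problem with a strongly convex objective and a Slater point takes this form after translating $x$ and scaling $f$ and $g^0$. Since $\|k_j\|\le j\sqrt m$, we have $\|\xi\|_{C^3}\le\sigma\le1$.

A function $\zeta$ on $V$ is *admissible* if $\|\zeta\|_{C^3}\le1$. We put $g_\zeta=g+\zeta$, so that $g_\zeta(0,\cdot)\le-1$. A *state* is a pair $s=(u,\mathbf v)\in R_+^p\times V^p$ with any $p\ge0$. Define

$$\mathcal L_\zeta(x,s)=f(x)+\sum_{i=1}^pu_ig_\zeta(x,v^i),\qquad \Theta_\zeta(s)=\min_x\mathcal L_\zeta(x,s).$$

The minimizer $x(s)$ is unique and does not depend on $\zeta$. The empty state has the value $f_*=\min f$. Because the last block of (1.2) carries the factors $u_i$, as in [14], we have $P=\nabla\mathcal L_0$.

**Lemma 2.1** *Let $\zeta$ be admissible and let $\Theta_\zeta(s)\ge f_*-1$.*

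*(i) We have $\Theta_\zeta(s)\le f_*+R^2/2$, $\ \sum_iu_i\le R^2$ and $\|x(s)\|\le2R-1$.*

*(ii) Let $\bar p\ge\max\{p,1\}$ and $K=8(5\bar pL^3)^4$. The derivatives of orders $1,2,3$ of $\Theta_\zeta$ at $s$, and of $\mathcal L_\zeta$ on the unit ball about $(x(s),s)$, have norm at most $K$.*

*(iii) If $\Theta_\zeta(s)\ge f_*-1/2$, then $\Theta_\zeta\ge f_*-1$ on every segment of states which starts at $s$ and has length at most $1/(2K)$.*

*Proof* Strong convexity gives

$$\Theta_\zeta(s)+\tfrac12\|x(s)\|^2\le\mathcal L_\zeta(0,s)\le f(0)-\sum_iu_i\le f_*+\frac{R^2}2-\sum_iu_i .$$

This proves (i), because $R^2/2+1\le R^2$ and $\sqrt2R\le2R-1$.

On the ball in (ii), the derivatives of each term $u_ig_\zeta(x,v^i)$ are bounded by $(|u_i|+3)(L+2)\le4L^3$. Hence those of $\mathcal L_\zeta$ are bounded by $K_0=5\bar pL^3$. At $(x(s),s)$ put

$$A=\nabla^2_{xx}\mathcal L_\zeta\succeq I,\qquad W=\begin{pmatrix}-A^{-1}\nabla^2_{xs}\mathcal L_\zeta\\ I\end{pmatrix}. \tag{2.1}$$

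Then $W$ is the derivative of $s\mapsto(x(s),s)$, and $\|W\|\le2K_0$. We have

$$\nabla\Theta_\zeta=\nabla_s\mathcal L_\zeta,\qquad \nabla^2\Theta_\zeta=W^T\nabla^2\mathcal L_\zeta\, W,\qquad D^3\Theta_\zeta=D^3\mathcal L_\zeta[W\cdot,W\cdot,W\cdot].$$

In the last formula the terms containing $DW$ vanish, since $DW$ has only an $x$-component and the $x$-rows of $\nabla^2\mathcal L_\zeta\,W$ are zero. This proves (ii). Part (iii) follows by continuity, as the slope of $\Theta_\zeta$ is at most $K$ while $\Theta_\zeta\ge f_*-1$. □

**Definition 2.1** A state is *$\rho$-separated* if all its multipliers, and all distances between its attainers, are at least $\rho$. It is *$\lambda$-regular for $\zeta$* if $p=0$ or $\nabla^2\Theta_\zeta(s)\preceq-\lambda I$.

**Lemma 2.2** *Let $p\le\bar p$ and $\Theta_0(s)\ge f_*$, and let $s$ be $\lambda$-regular for $\zeta=0$, where $0<\lambda\le1$. Then $z^0=(x(s),s)$ satisfies $\|P(z^0)\|=\|\nabla\Theta_0(s)\|$ and $\|DP(z^0)^{-1}\|\le3K^2/\lambda$.*

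*Proof* We have $P(z^0)=(0,\nabla\Theta_0(s))$. The Schur complement of $A$ in $DP(z^0)$ is $\nabla^2\Theta_0(s)$, so

$$DP(z^0)^{-1}=\operatorname{diag}(A^{-1},0)+W\,\nabla^2\Theta_0(s)^{-1}\,W^T.$$

The norm of this matrix is at most $1+(1+K^2)/\lambda$. □

We use the Newton–Kantorovich theorem in the following form.

**Lemma 2.3** [17, Theorem 12.6.2] *Let $K,\kappa\ge1$ and $K\kappa^2\omega\le1/4$. Suppose that $\|P(z^0)\|\le\omega$, that $\|DP(z^0)^{-1}\|\le\kappa$, and that $DP$ is $K$-Lipschitz on the closed ball of radius $2\kappa\omega$ about $z^0$. Then the Newton iterates $z^k$ remain in this ball and converge to a zero $z^*$ of $P$, with $\|z^k-z^*\|\le2^{-2^k}$.*

## 3 Perturbation functions

The algorithm works with one finite block of the series (1.4). For a positive integer $N$, put $d=2N$ and $r=\sigma/(4m^{3/2}d^5)$, and define

$$\psi(v)=N^{-1/2}\big(\cos(k_j^Tv),\ \sin(k_j^Tv)\big)_{N<j\le2N}\in R^d,\qquad \Psi(s)=\sum_{i=1}^pu_i\psi(v^i).$$

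For $b\in R^d$, a subscript $b$ stands for $\zeta=b^T\psi$. Thus

$$\Theta_b(s)=\Theta_0(s)+b^T\Psi(s). \tag{3.1}$$

**Proposition 3.1**

*(i) If $\|b\|\le2r$, then $b^T\psi$ is admissible.*

*(ii) If $\sum_iu_i\le R^2$ and $\|e\|=1$, then $\|\Psi(s)\|\le R^2$ and $\|D^2\Psi(s)[e,e]\|\le2R^2d^2m$.*

*(iii) We can write $\xi=a^T\psi+\xi'$, where $a$ is independent of $\xi'$ and of the frequencies. The components of $a$ are independent and uniform on intervals of length at least $2r$. For fixed $b$, the laws of $a$ and $a-b$ have total variation distance at most $\|b\|_1/(2r)$.*

*Proof* We have $\|\psi\|=1$ and $\|D^q\psi\|\le(d\sqrt m)^q$. This gives (i), since $2r\le(d\sqrt m)^{-3}$. It also gives $\|\Psi(s)\|\le R^2$ and $\|D^2\Psi(s)[e,e]\|\le d\sqrt m+R^2d^2m$, which proves (ii). The decomposition in (iii) is read off from (1.4). Shifting the $l$th component changes its law by at most $|b_l|/(2r)$, and these bounds add. □

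The next proposition says that the block detects every infinitesimal motion of every separated state.

**Proposition 3.2** *Let $\bar p\ge1$, $\rho,\beta\in(0,1)$ and $\chi=1/(96\bar p(m+1))$. Let $N$ be the least integer with*

$$N\ge\frac{5\sqrt m}{\rho\chi},\qquad 4(m+1)^2\Big(\frac{51Nm}{\chi}\Big)^m\exp\Big(-\frac{N\chi^2}{16}\Big)\le\beta .$$

*Then $N$ is bounded by a polynomial in $m,\bar p,1/\rho,\log(1/\beta)$. With probability at least $1-\beta$ over the frequencies,*

$$\|D\Psi(s)e\|\ge\tfrac14\|e\|\quad\text{for all $e$ and all $\rho$-separated states $s$ with } p\le\bar p. \tag{3.2}$$

*Proof* The bound on $N$ follows by taking logarithms. Put $\iota=\sqrt{-1}$, $\ \hat k_j=(1,k_j/d)\in[-1,1]^{m+1}$, and

$$M(w)=\frac1N\sum_{N<j\le2N}\hat k_j\hat k_j^T\exp(\iota k_j^Tw).$$

For $e=(\dot u_i,\dot v^i)_{i=1}^p$ put $c_i=(\dot u_i,\ \iota\, d\,u_i\dot v^i)$. Then

$$\|D\Psi(s)e\|^2=\sum_{i,l}c_i^TM(v^i-v^l)\,\overline{c_l}, \tag{3.3}$$

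and $\sum_i\|c_i\|^2\ge\|e\|^2$ because $d\rho\ge1$.

The matrix $\mathbb EM(0)$ is diagonal. Its diagonal entries are at least $1/12$, since a component of $k_j$ has variance $j(j+1)/3$.

Suppose that $w$ has distance at least $\rho$ from $0$. Then some component $w_l$ has distance at least $\rho/\sqrt m$ from $2\pi Z$. Each entry of $\mathbb E\,\hat k_j\hat k_j^T\exp(\iota k_j^Tw)$ is a product of factors of modulus at most one. One of these factors is

$$\frac1{2j+1}\sum_{|k|\le j}(k/d)^q\exp(\iota kw_l),\qquad q\in\{0,1,2\}.$$

The partial sums of $\exp(\iota kw_l)$ are bounded by $\pi\sqrt m/\rho$, and the supremum plus the total variation of $(k/d)^q$ is at most $3$. By Abel summation, the entries of $\mathbb EM(w)$ have modulus at most $5\sqrt m/(N\rho)\le\chi$.

The entries of $M-\mathbb EM$ are $4Nm$-Lipschitz for the maximum norm. Take a uniform grid in $V$ with $\lceil16\pi Nm/\chi\rceil$ points per coordinate. By Hoeffding's inequality, a given entry exceeds $\chi/2$ in modulus at a given grid point with probability at most $4\exp(-N\chi^2/16)$. Hence, with probability at least $1-\beta$, all entries of $M-\mathbb EM$ have modulus at most $\chi$ on all of $V$.

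On this event, the block matrix in (3.3) differs entrywise by at most $2\chi$ from the block diagonal matrix with blocks $\mathbb EM(0)$. Its least eigenvalue is therefore at least $1/12-2\chi\bar p(m+1)=1/16$. □

## 4 A randomized Newton-type algorithm

Let $\tau,\beta\in(0,1)$. Put

$$\delta=\frac\tau3,\qquad \eta=\frac{\delta^2}{4L^2},\qquad \bar p=\Big\lfloor\frac{R^2}{2\eta}\Big\rfloor,\qquad \rho=\frac\eta{2K},\qquad Z=\Big\lceil\frac{2L}\delta\ln\frac{4\bar p}\beta\Big\rceil, \tag{4.1}$$

with $K$ as in Lemma 2.1. Take $N$ from Proposition 3.2, and $d,r,\psi$ as in Sect. 3. Finally put

$$\begin{gathered}\lambda=\frac{\beta^2r}{128\,d^3R^2},\qquad \ell=\rho\lambda,\qquad h=8d\lambda\ell,\qquad \kappa=\frac{3K^2}\lambda,\qquad \omega=\frac\rho{8\kappa^2},\\ Q=\Big\lceil\frac{8dR^2}{\beta\ell}\Big\rceil,\qquad T=\Big\lceil\frac{R^2}{\beta\lambda\ell^2}\Big\rceil .\end{gathered} \tag{4.2}$$

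All these numbers and their reciprocals are bounded by polynomials in $m,L,1/\sigma,1/\tau,1/\beta$. Direct substitution gives

$$dQh\le\beta r,\qquad hR^2\le\tfrac12,\qquad 2R^2d^2mh\le\tfrac\lambda2,\qquad K\ell\le\lambda. \tag{4.3}$$

The merit function charges the price $\eta$ for each attainer:

$$F_b(s)=\Theta_b(s)-\eta p .$$

By Lemma 2.1(i), if $b^T\psi$ is admissible and $F_b(s)\ge f_*$, then

$$p\le\bar p\qquad\text{and}\qquad F_b(s)\le f_*+R^2/2. \tag{4.4}$$

**Procedure** $\mathrm{Ascent}(b,s)$

*Step 1. (Removal)* If some $u_i<\rho$, delete the $i$th attainer and repeat this step. If two attainers have distance less than $\rho$, move one onto the other, merge them by adding their multipliers, and repeat this step.

*Step 2. (Sliding)* If $\|\nabla\Theta_b(s)\|>\omega$, move $s$ a distance $\omega/K$ in the direction $\nabla\Theta_b(s)$ and go to Step 1.

*Step 3. (Aggregated Constraint)* Draw $Z$ independent uniform points of $V$. If one of them satisfies $g_b(x(s),v)>\delta$, add it as an attainer with multiplier $\delta/L^2$ and go to Step 1. Otherwise return $s$.

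Next we define a random walk on the grid $B=\{h,2h,\dots,Qh\}^d$. Let $b_0$ be uniform on $B$. Let $y_0,y_1,\dots$ be independent and uniform on the $2d$ signed coordinate vectors. If $b_t+hy_t\in B$, put $b_{t+1}=b_t+hy_t$. Otherwise put $b_{t+1}=b_t$ and call the step *blocked*. The transition matrix is symmetric, so every $b_t$ is uniform on $B$, and every step is blocked with probability $1/Q$.

By (4.3), the vectors $b_t$, $b_t+hy_t$ and $b_t-b_{t'}$ have norm at most $2r$. Hence they all give admissible functions.

**Algorithm 4.1**

*Step 0. (Initialization)* Draw $t^*$ uniformly from $\{0,\dots,T-1\}$, independently of the walk. Draw $b_0,\dots,b_{t^*}$ and put $\tilde b_t=b_t-b_{t^*}$. Let $s_0=\mathrm{Ascent}(\tilde b_0,\emptyset)$.

*Step 1. (Tracking)* For $t=0,\dots,t^*-1$, do the following. Let $e_t$ be a unit eigenvector for the largest eigenvalue of $\nabla^2\Theta_{\tilde b_t}(s_t)$. Among the states

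$$\emptyset,\qquad s_t,\qquad s_t+\ell e_t,\qquad s_t-\ell e_t,$$

choose a state $s$ with the largest value of $F_{\tilde b_{t+1}}$. The last two are omitted if $s_t$ is empty. Put $s_{t+1}=\mathrm{Ascent}(\tilde b_{t+1},s)$.

*Step 2. (Regularity Test)* If $s_{t^*}$ is not $\lambda$-regular for $\zeta=0$, report failure. Otherwise let $p$ be its number of attainers and put $z^0=(x(s_{t^*}),s_{t^*})$.

*Step 3. (Newton Iteration)* For $k=0,1,\dots$, put $z^{k+1}=z^k-DP(z^k)^{-1}P(z^k)$.

*Remark* Since $\tilde b_{t^*}=0$, the last problem in Step 1 is the given one. We count each of the following as one *operation*:

* an arithmetic operation, an elementary function value or a uniform random draw;
* an evaluation of $f$ or $g$ with its first two derivatives;
* a linear system or symmetric eigenvalue problem of polynomial order;
* a computation of $x(s)$.

The last is an unconstrained strongly convex minimization. It is a linear system when $f$ is quadratic and $g$ is affine in $x$.

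**Proposition 4.1** *Let $b^T\psi$ be admissible and $F_b(s)\ge f_*$. Then $\mathrm{Ascent}(b,s)$ changes the state at most $KR^2/\omega^2$ times. It returns a $\rho$-separated state $s'$ with $F_b(s')\ge F_b(s)$ and $\|\nabla\Theta_b(s')\|\le\omega$. With probability at least $1-\beta$,*

$$\int_V[g_b(x(s'),v)]_+\,dv\le2\delta. \tag{4.5}$$

*Proof* We show that every change increases $F_b$. Then (4.4) and Lemma 2.1 apply throughout.

In Step 1, a multiplier is moved to zero or one attainer is moved onto another, along a segment of length less than $\rho$. This lowers $\Theta_b$ by at most $K\rho=\eta/2$ and saves the price $\eta$.

In Step 2, the multipliers stay nonnegative because $\omega/K\le\rho$. By Taylor's formula, the gain is at least $\omega^2/(2K)$.

In Step 3, put $u'=\delta/L^2$. For every $x$, convexity gives

$$\mathcal L_b(x,s)+u'g_b(x,v)\ge\Theta_b(s)+\tfrac12\|x-x(s)\|^2+u'\big(\delta-L\|x-x(s)\|\big)\ge\Theta_b(s)+2\eta .$$

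So $F_b$ increases by at least $\eta$.

Every gain is at least $\omega^2/(2K)$, and the total gain is at most $R^2/2$. This bounds the number of changes. The stated properties of $s'$ follow from the stopping tests.

Step 3 is executed at most $4\bar p$ times. If the set $\{v:g_b(x(s),v)>\delta\}$ has measure greater than $\delta/(2L)$, one execution misses it with probability at most $\exp(-Z\delta/(2L))\le\beta/(4\bar p)$. So, with probability at least $1-\beta$, this set has measure at most $\delta/(2L)$ for $s'$. Since $g_b(x(s'),\cdot)\le L+2\le2L$, (4.5) follows. □

## 5 Convergence analysis

The main task is to show that the test in Step 2 is passed with high probability. We first show that an ill-conditioned state profits from a step of the walk.

**Lemma 5.1** *Suppose that (3.2) holds. Let $b\in B$, and let $s$ be a $\rho$-separated state with $F_b(s)\ge f_*$ which is not $\lambda$-regular for $b$. Let $e$ be a unit eigenvector for the largest eigenvalue of $\nabla^2\Theta_b(s)$, and let $y$ be a uniform signed coordinate vector. Then*

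$$\mathbb E\max_\pm F_{b+hy}(s\pm\ell e)\ \ge\ F_b(s)+\lambda\ell^2 .$$

*Moreover, $\|\Psi(s\pm\ell e)\|\le R^2$.*

*Proof* Put $b'=b+hy$. By (3.1), Proposition 3.1(ii) and (4.3),

$$\Theta_{b'}(s)\ge f_*-\tfrac12,\qquad e^T\nabla^2\Theta_{b'}(s)e\ge-\tfrac32\lambda .$$

Since $\ell\le\rho\le1/(2K)$, Lemma 2.1 applies on the segments from $s$ to $s\pm\ell e$. In particular, $\|\Psi(s\pm\ell e)\|\le R^2$. Taylor's formula and $K\ell\le\lambda$ give

$$\begin{aligned}\max_\pm F_{b'}(s\pm\ell e)&\ge F_{b'}(s)+\ell\,|\nabla\Theta_{b'}(s)^Te|-\tfrac34\lambda\ell^2-\tfrac16K\ell^3\\ &\ge F_{b'}(s)+\ell\,\big|\nabla\Theta_b(s)^Te+h\,y^TD\Psi(s)e\big|-\lambda\ell^2 .\end{aligned} \tag{5.1}$$

The law of $y$ is symmetric. Hence $\mathbb EF_{b'}(s)=F_b(s)$, and by (3.2),

$$\mathbb E\,\big|\nabla\Theta_b(s)^Te+h\,y^TD\Psi(s)e\big|\ \ge\ h\,\mathbb E\,|y^TD\Psi(s)e|\ =\ \frac hd\,\|D\Psi(s)e\|_1\ \ge\ \frac h{4d}=2\lambda\ell .$$

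Taking expectations in (5.1) completes the proof. □

In Algorithm 4.1, the vector $\tilde b_t$ depends on the future of the walk, so Lemma 5.1 cannot be applied to it directly. We therefore introduce a *reference run*. It performs Steps 0 and 1 with $b_t$ in place of $\tilde b_t$ and continues until time $T$. Denote its states by $\hat s_t$, and let $E_t$ be the event that $\hat s_t$ is not $\lambda$-regular for $b_t$.

**Proposition 5.1** *Fix any frequencies and coefficients in (1.4) for which (3.2) holds. Then*

$$\frac1T\sum_{t=0}^{T-1}\Pr(E_t)\le\frac32\beta .$$

*Proof* Put $\Phi_t=F_{b_t}(\hat s_t)$. The empty state is always a candidate, so Proposition 4.1 and (4.4) give $f_*\le\Phi_t\le f_*+R^2/2$.

On $E_t$, let $s'_t$ be the one of $\hat s_t\pm\ell e_t$ with the larger value of $F_{b_t+hy_t}$. Off $E_t$, put $s'_t=\hat s_t$. The vector $y_t$ is independent of $(b_t,\hat s_t,e_t)$. Using Lemma 5.1 on $E_t$ and (3.1) off $E_t$, we obtain

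$$\mathbb E\,F_{b_t+hy_t}(s'_t)\ge\mathbb E\,\Phi_t+\lambda\ell^2\Pr(E_t).$$

Since $s'_t$ is one of the candidates, $\Phi_{t+1}\ge F_{b_{t+1}}(s'_t)$. The latter value equals $F_{b_t+hy_t}(s'_t)$ unless the step is blocked, and then the two differ by at most $hR^2$. Therefore

$$\mathbb E\,\Phi_{t+1}\ge\mathbb E\,\Phi_t+\lambda\ell^2\Pr(E_t)-\frac{hR^2}Q .$$

Summing over $t$ and using (4.2) gives

$$\frac1T\sum_{t=0}^{T-1}\Pr(E_t)\le\frac{R^2}{2T\lambda\ell^2}+\frac{8dR^2}{Q\ell}\le\frac\beta2+\beta .\qquad\square$$

**Proposition 5.2** *Fix frequencies for which (3.2) holds. Over the coefficients in (1.4) and the draws of the algorithm, Step 2 reports failure with probability at most $2\beta$.*

*Proof* Write $\xi=a^T\psi+\xi'$ as in Proposition 3.1(iii). Condition on $\xi'$, on $t^*$, on the whole walk, and on the sequence of sample points supplied to the procedure. All of these are independent of $a$. At time $t$, the reference run and the algorithm work with the constraint functions

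$$g^0+\xi'+(a+b_t)^T\psi\qquad\text{and}\qquad g^0+\xi'+\big((a-b_{t^*})+b_t\big)^T\psi,$$

respectively, and they treat these functions by the same rules. Hence there is a measurable set $\mathcal A\subset R^d$ such that $E_{t^*}$ occurs exactly when $a\in\mathcal A$, and the algorithm fails exactly when $a-b_{t^*}\in\mathcal A$.

By Proposition 3.1(iii) and (4.3), the conditional probabilities of these two events differ by at most $dQh/(2r)\le\beta/2$. Finally, $t^*$ is uniform and independent of the reference run, so $\Pr(E_{t^*})\le3\beta/2$ by Proposition 5.1. □

We can now prove the main result.

**Theorem 5.1** *Let $V$ be the torus, let (A1)–(A3) hold, and let $g$ be given by (1.4). Steps 0–2 of Algorithm 4.1 take a number of operations bounded by a universal polynomial in $n,m,L,1/\sigma,1/\tau,1/\beta$. With probability at least $1-4\beta$ over the perturbation and the draws of the algorithm, they return $p\le n$ and $z^0$ with the following properties.*

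*(i) The iterates of Step 3 converge to a solution $z^*=(x^*,u^*,\mathbf v^*)$ of (1.2), and $\|z^k-z^*\|\le2^{-2^k}$ for all $k\ge0$.*

*(ii) The solution is regular, with $\|DP(z^*)^{-1}\|\le2\kappa$, and the state $(u^*,\mathbf v^*)$ is $\rho/2$-separated. Here $\kappa$ and $1/\rho$ are polynomially bounded.*

*(iii) $G(x^*)\le\tau$, and $f(x^*)$ does not exceed the optimal value of (1.1).*

*Proof* The procedure is called at most $T$ times. The bound on the number of operations follows from Proposition 4.1, (4.4) and the sizes of the parameters.

By Propositions 3.2, 5.2 and 4.1, with probability at least $1-4\beta$ the test in Step 2 is passed and (4.5) holds for the last call. Suppose that this happens. Since $\tilde b_{t^*}=0$, Lemma 2.2 gives $\|P(z^0)\|\le\omega$ and $\|DP(z^0)^{-1}\|\le\kappa$. Moreover,

$$K\kappa^2\omega=K\rho/8\le1/4,\qquad 2\kappa\omega\le\rho/4 .$$

Lemmas 2.1(ii) and 2.3 now give (i), together with $\|z^*-z^0\|\le2\kappa\omega\le\rho/4$.

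As $s_{t^*}$ is $\rho$-separated, the limit is $\rho/2$-separated. Also,

$$\|DP(z^*)-DP(z^0)\|\le2K\kappa\omega\le1/(2\kappa),$$

which proves (ii).

Since $u_i^*>0$, we have $\nabla_vg(x^*,v^{*i})=0$. So the only nonzero part of the row of $DP(z^*)$ belonging to $g(x,v^i)=0$ is $\nabla_xg(x^*,v^{*i})^T$. These $p$ rows are linearly independent, and hence $p\le n$.

By (4.5), $G(x^*)\le2\delta+L\rho/4\le\tau$. By (1.2) and convexity, $x^*$ minimizes $f$ subject to the $p$ constraints $g(x,v^{*i})\le0$. This problem is a relaxation of (1.1), which proves (iii). □

*Remark* (a) In [14,18], the equation $g(x,v^i)=0$ is replaced by $\phi(u_i,-g(x,v^i))=0$, with the Fischer–Burmeister function $\phi$. At $z^*$ the two left-hand sides have the same derivative. Thus, for the system without lower level inequalities, the CD-regularity assumed in those papers holds at the computed solution with a polynomial modulus.

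(b) Whenever Step 2 is passed, all conclusions except $G(x^*)\le\tau$ hold with certainty.

The rest of this section concerns feasibility. First, any heuristic for the lower level problem can be built in.

**Corollary 5.1** *In the setting of Theorem 5.1, let $\mathcal H$ be a possibly randomized routine which takes a point $x$ and the current constraint function and returns a point of $V$. Add $Z$ independent outputs of $\mathcal H$ to the points tested in Step 3 of the procedure. Then, with polynomially many calls of $\mathcal H$ and with probability at least $1-5\beta$, the conclusions of Theorem 5.1 hold together with the following.*

*(i) A fresh run of $\mathcal H$ at $x^0=x(s_{t^*})$ returns a point with $g(x^*,v)>\tau$ with probability at most $\tau$.*

*(ii) If $\mathcal H$ always maximizes the constraint to within $\tau/3$, then $g(x^*,v)\le\tau$ for all $v\in V$.*

*Proof* The proofs of Propositions 5.1 and 5.2 are unchanged, after conditioning also on the random choices of $\mathcal H$ in the latter. The last paragraph of the proof of Proposition 4.1 applies to the output distribution of $\mathcal H$. So, except with probability $\beta$, a fresh output has $g(x^0,v)>\delta$ with probability at most $\delta/(2L)$. In case (ii), the last test gives $\max_vg(x^0,v)\le2\delta$. Both claims follow from $|g(x^*,v)-g(x^0,v)|\le\delta$. □

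Second, the constraint can be made to hold exactly outside a small set. This is the form of guarantee used in the scenario approach [4].

**Corollary 5.2** *In the setting of Theorem 5.1, there is a number $\gamma\in(0,1)$, with $1/\gamma$ bounded by a polynomial in $n,m,L,1/\sigma,1/\tau,1/\beta$, such that the following holds. If Algorithm 4.1 is run with $\gamma\tau$ in place of $\tau$, then with probability at least $1-6\beta$ it succeeds and the set $\{v:g(x^*,v)\ge0\}$ has measure at most $2\tau$.*

*Proof* In this proof, $d,r,\psi$ denote the block given by Proposition 3.2 for $\bar p=2n$ and $\rho=\tau/(2n)$. Fix frequencies for which (3.2) holds for this block.

Fix $x$ and points $v^1,\dots,v^{2n}$ at mutual distances at least $\rho$. The matrix with rows $\psi(v^i)^T$ has all singular values at least $1/4$. By the Cauchy–Binet formula, it has a minor of order $2n$ and modulus at least $(4\sqrt d)^{-2n}$. By Proposition 3.1(iii), the vector $(g(x,v^i))_i$ therefore has density at most $(2\sqrt d/r)^{2n}$. So it lies in $[-2\gamma,2\gamma]^{2n}$ with probability at most $(8\gamma\sqrt d/r)^{2n}$.

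A ball of radius $\rho$ in $V$ has measure at most $\rho/\pi$. Hence, in any set of measure greater than $\tau$, the $2n$-tuples with mutual distances at least $\rho$ have product measure at least $(\tau/2)^{2n}$. By Fubini's theorem and Markov's inequality, the set $\{v:|g(x,v)|\le2\gamma\}$ has measure greater than $\tau$ with probability at most $(16\gamma\sqrt d/(r\tau))^{2n}$.

Apply this to a $\gamma/L$-net of the ball $\|x\|\le2R$ with at most $(5RL/\gamma)^n$ points, and take

$$\gamma=\frac{\beta(r\tau)^2}{1280\,RLd}.$$

Except with probability $\beta$, the set $\{v:|g(x,v)|\le\gamma\}$ then has measure at most $\tau$ for every $\|x\|\le2R$. Finally, $G(x^*)\le\gamma\tau$ implies that $\{v:g(x^*,v)>\gamma\}$ has measure at most $\tau$. □

Third, under the classical nondegeneracy conditions, a small enough tolerance yields the true solution and the true $p$. No polynomial bound on this tolerance is claimed.

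**Proposition 5.3** *Let (A1)–(A3) hold, and let $\bar x$ solve (1.1). Suppose that its active indices are $\bar v^1,\dots,\bar v^q$, that each $\nabla^2_{vv}g(\bar x,\bar v^i)$ is negative definite, that the vectors $\nabla_xg(\bar x,\bar v^i)$ are linearly independent, and that their multipliers are positive. Then there is $\tau_0>0$ such that every solution of (1.2) with $u>0$, distinct attainers and $G(x)\le\tau_0$ has $x=\bar x$ and $p=q$.*

*Proof* Take a sequence of such solutions with $G(x^\nu)\to0$. As in Theorem 5.1(iii), $f(x^\nu)\le f(\bar x)$. The sequence is therefore bounded and its limit points are optimal, so $x^\nu\to\bar x$.

The attainers approach the active set of $\bar x$. Being stationary, they are eventually among the nondegenerate local maximizers $v^i(x^\nu)$ near $\bar v^i$ given by the implicit function theorem. The multipliers are bounded by Lemma 2.1(i), so by linear independence they converge to those of $\bar x$. Hence every $i$ eventually occurs. Then

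$$\max_{v\in V}g(x^\nu,v)=\max_ig(x^\nu,v^i(x^\nu))=0$$

if $q\ge1$, and the maximum is negative if $q=0$. So $x^\nu$ is feasible and equals $\bar x$. □

## 6 Boxes and two examples

A problem on the box $[-1,1]^m$ becomes a problem on the torus under the substitution $v_l=\cos\theta_l$. Theorem 5.1 then applies if the perturbation and the measure are taken in $\theta$. The next theorem works in the original variables. There, a bound $v^i_l=\pm1$ has the lower level multiplier

$$w^i_l=v^i_l\,u_i\,\frac{\partial g}{\partial v_l}(x,v^i).$$

**Theorem 6.1** *Let $V=[-1,1]^m$, let (A1)–(A3) hold, and let $g$ be given by (1.4). A variant of Algorithm 4.1 satisfies the conclusions of Theorem 5.1 in the following sense. It also returns a face of $V$ for each attainer, and $v^{*i}$ lies in the relative interior of this face. The variables $v^i$ and the gradients $\nabla_vg$ in (1.2) are restricted to the free coordinates of the faces. The multipliers of the fixed coordinates satisfy $w^i_l\ge-\tau$ at $z^*$.*

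*Proof* A state now also records which coordinates of each attainer are fixed at a bound. Let $q$ be the total number of free coordinates. Put

$$\eta'=\min\Big\{\frac\eta{2m},\frac{\delta^2}{4K}\Big\},\qquad F_b=\Theta_b-\eta p-\eta'q .$$

Replace $\rho$ in (4.1) by $\eta'/(2K)$, and define $N$ and (4.2) accordingly. Gradients, Hessians and Newton steps refer to $u$, the free coordinates and, where appropriate, $x$. Lemma 2.1 still bounds the derivatives in all coordinates. We add two moves to Step 1 of the procedure.

(a) If a free coordinate is within $\rho$ of a bound, move it there and fix it. This loses at most $K\rho=\eta'/2$ in $\Theta_b$ and saves $\eta'$.

(b) If a fixed coordinate satisfies $v^i_l\,\partial\Theta_b/\partial v^i_l<-\delta$, free it and move it inward by $\delta/K$. This increases $F_b$ by at least $\delta^2/(2K)-\eta'\ge\eta'$.

A merged attainer keeps the face of the one that was not moved, so deleting and merging do not increase $q$. An inserted attainer has at most $m$ free coordinates, so an insertion still gains $\eta/2$, and Step 3 is executed at most $4\bar p$ times. Hence Proposition 4.1 remains valid.

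By (a), the sliding steps, the moves $\pm\ell e_t$ and the Newton iterates stay in the relative interiors of the faces. Distances in the box equal distances in the torus, so (3.2) holds, in particular for directions supported on $u$ and the free coordinates. The proofs of Lemma 5.1, Propositions 5.1 and 5.2, and Theorem 5.1 now apply unchanged.

By (b), $w^i_l\ge-\delta$ at $z^0$. This quantity changes by at most $K\|z^*-z^0\|\le\delta$ on passing to $z^*$. □

The first example shows that Theorem 5.1 fails without a perturbation. It also fails for any perturbation of a fixed degree, independent of $n$.

**Example 6.1** Let $m=1$ and $n=2k+1$, and put

$$\varphi(v)=(1,\cos v,\sin v,\dots,\cos kv,\sin kv),\qquad c=(6,0,\dots,0).$$

Take $f(x)=\frac12\|x-c\|^2$ and $g(x,v)=(x+a)^T\varphi(v)-3$, where $a$ is any perturbation with $\|a\|_1\le1$. We claim that (1.2) has no regular solution with $u>0$ and sufficiently small $G(x)$.

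Put $\bar x=c/2-a$. If $y^T\varphi\ge0$ on $V$ and $y_1=1$, then $\|y\|_\infty\le2$, so $y^T(c-\bar x)\ge1$. Hence $\bar x$ is optimal. As in the proof of Proposition 5.3, solutions with $u>0$ and $G(x)\to0$ have $x\to\bar x$.

If $p\le k$, choose such a $y$ with $y^T\varphi$ proportional to $\prod_i(1-\cos(v-v^i))$. Then (1.2) gives $y^T(c-x)=0$, which is impossible near $\bar x$. So $p\ge k+1$.

For a regular solution the attainers are distinct. Thus the trigonometric polynomial $g(x,\cdot)$ has $k+1$ double zeros and vanishes identically. The last $2p>n$ rows of $DP$ are then supported in $n$ columns, so $DP$ is singular.

The second example shows that, in variable dimension, the polynomial dependence on $1/\tau$ cannot be replaced by a polylogarithmic one. In particular, exact feasibility cannot be obtained from polynomially many evaluations.

**Example 6.2** Let $\varphi$ be a smooth $2\pi$-periodic function with values in $[0,1]$, equal to $1$ on $[-\pi/4,\pi/4]$ and supported in $[-1,1]$ modulo $2\pi$. For an unknown $c\in\{0,\pi\}^m$, take $n=1$, $\tau=4^{-m}$ and

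$$f(x)=\tfrac12(x-6)^2,\qquad g^0(x,v)=x\prod_{l=1}^m\varphi(v_l-c_l)-3 .$$

Assumptions (A1)–(A3) hold with $R=6$ and $L=O(m^{3/2})$.

For every perturbation (1.4), the solution with $p=0$ has $x=6$ and $G(x)\ge2\tau$. Hence a solution with $G(x)\le\tau$ has an attainer. It lies in $c+[-1,1]^m$, because $g\le-2$ elsewhere. These $2^m$ cubes are at mutual distances greater than $1$, and an evaluation outside the true cube reveals nothing else about $c$. So any method that gets within distance $1/2$ of such a solution, with probability at least $1/2$ for every $c$, needs $\Omega(2^m)=\Omega(\tau^{-1/2})$ evaluations.

## 7 Final remarks

For randomly perturbed strongly convex SIP problems, a suitable number $p$ of attainers and a point of quadratic convergence for the KKT equations can be found with polynomially many operations, in any dimension of the index set. Regularity is proved at the computed solution rather than assumed.

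The result has several limits. As in [14], the attainers are stationary points of the lower level problem, and they are not certified to be maximizers. Feasibility holds in the senses of Theorem 5.1 and Corollaries 5.1 and 5.2, and Example 6.2 shows that some such relaxation is necessary. The exponents in our polynomial bound are large, and we have made no numerical tests. Convexity in $x$ is used essentially; for nonconvex–nonconcave minimax problems with a single attainer, exponential worst-case lower bounds are known [2].

Two questions remain. One is whether strong convexity can be dropped, so as to cover linear SIP without adding a quadratic term. The other is whether exact signs of the lower level multipliers in Theorem 6.1 can be obtained at polynomial cost.
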